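# A short derivation of the population minimizer of the truncated logistic loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust penalized logistic regression (RPLR) limits the influence of outliers by truncating the logistic loss. Park & Liu (2011) showed that its population minimizer is either the weighted logit or infinite, and gave conditions for each case. We give a simpler proof of this theorem. The conditional risk is the minimum of three functions, each with exactly one minimizer, so the theorem reduces to finding the largest of three numbers. The proof uses one derivative and no constrained minimization. It covers all ties and every positive truncation level, and it yields weighted Fisher consistency as an immediate consequence.

**Key words and phrases:** Classification; Fisher consistency; logistic loss; population minimizer; truncation

## 1. INTRODUCTION

Logistic regression delivers both a classifier and an estimate of the class probability, because the expected logistic loss is minimized by the logit. The loss is unbounded, however, so a few badly misclassified observations can dominate the fit. The robust penalized logistic regression (RPLR) of Park & Liu (2011) addresses this by capping the loss at a constant.

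The cap changes the population minimizer. The main theoretical result of Park & Liu (2011), their Theorem 2, computes the new minimizer and shows when the class probability can still be recovered from it. Their Theorem 1, proved separately, states that the minimizer has the correct sign.

In this article, we obtain both theorems from one short argument. We use a device familiar in optimization: a sum of truncated functions is a minimum of simpler functions, each of which may be minimized without constraints. For the RPLR there are three such functions, and two of them are minimized by inspection.

Section 2 sets up the problem and states the result to be proved. Section 3 reviews the original proof and related work. Section 4 presents the two theorems, numbered as in Park & Liu (2011), and Section 5 gives some discussion. The proofs are in the Appendix and rely on none of the cited results.

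## 2. TRUNCATED LOGISTIC REGRESSION

Let $\boldsymbol X$ be a vector of predictors, let $Y\in\{+1,-1\}$ be its label, and write $P(\boldsymbol x)=\Pr(Y=+1\mid \boldsymbol X=\boldsymbol x)$. The logistic loss and its truncation at level $t>0$ are

$$
l(u)=\log(1+e^{-u}),\qquad g(u)=\min\{l(u),t\}.
$$

Park & Liu (2011) write $g_s$ for $g$ and take $t=l(s)$ with $s\le 0$, that is, $t\ge\log 2$. As in their theorem, $u$ ranges over $[-\infty,\infty]$, with $l(\infty)=0$ and $l(-\infty)=\infty$. Thus $g$ is continuous and nonnegative, and it vanishes only at $+\infty$.

For $0<\pi<1$, give the classes the weights $h_\pi(1)=1-\pi$ and $h_\pi(-1)=\pi$. The population problem is to minimize $E[h_\pi(Y)g(Yf(\boldsymbol X))]$ over measurable $f$. Given $\boldsymbol X=\boldsymbol x$, the choice $f(\boldsymbol x)=u$ has conditional risk

$$
(1-\pi)P(\boldsymbol x)\,g(u)+\pi(1-P(\boldsymbol x))\,g(-u). \tag{1}
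$$

We write $f_\pi^*(\boldsymbol x)$ for a minimizer of (1). Theorem 2 below, with ties broken in a fixed order, gives a measurable choice. Since (1) is bounded, a function therefore solves the population problem if and only if it minimizes (1) almost surely.

If $P(\boldsymbol x)$ is $0$ or $1$, then (1) has a single term, and its only minimizer is $-\infty$ or $+\infty$, respectively. For $0<P(\boldsymbol x)<1$, define

$$
\tau=\frac{(1-\pi)P(\boldsymbol x)}{\pi(1-P(\boldsymbol x))},\qquad
H_1=\log\Big(1+\frac1\tau\Big)+\frac1\tau\log(1+\tau),\qquad
H_2=\tau\log\Big(1+\frac1\tau\Big)+\log(1+\tau).
$$

Note that $H_2=\tau H_1>0$. The result to be proved, Theorem 2 of Park & Liu (2011), is

$$
f_\pi^*=\begin{cases}
\log\tau & \text{if } t>H_1 \text{ and } t>H_2,\\
-\infty & \text{if } H_1>t \text{ and } H_1>H_2,\\
+\infty & \text{if } H_2>t \text{ and } H_2>H_1,\\
-\infty \text{ or } +\infty & \text{if } H_1=H_2>t.
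\end{cases} \tag{2}
$$

## 3. LITERATURE ON TRUNCATED LOSSES

Fisher consistency of margin-based losses was studied by Lin (2004) and Bartlett, Jordan & McAuliffe (2006). Wu & Liu (2007) treated truncated losses, and Wu, Zhang & Liu (2010) used weighted versions for multiclass probability estimation. More recently, Wang (2026) obtained excess risk bounds for robust logistic losses. Condition A2 of his Theorem 2.9, applied to $g$, requires $t\le 2\log2$, a range in which the first case of (2) never occurs.

The only earlier proof of (2) that we know is that of Park & Liu (2011). It divides the line into the regions $u<s$, $s\le u\le -s$ and $u>-s$. It treats the outer regions by monotonicity and the middle one by first and second derivatives, and then compares the results in four cases. The middle step takes $\log\tau$ as the minimizer over $[s,-s]$, although $\log\tau$ need not belong to that interval; take $s=0$ and $\tau\ne1$, for example. Formula (2) is correct, but that proof needs a further argument for $|\log\tau|>-s$. Their proof of Fisher consistency is independent of (2) and distinguishes $s=0$ from $s<0$.

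The device we use comes from work on computation. Yu et al. (2010) and Barratt, Angeris & Boyd (2019) express a clipped loss as a minimum over inclusion weights. Liu & Jiang (2019, Proposition 3.2 of the arXiv version) show that the optimal value of a sum of truncated convex functions can be found by minimizing each piece without restricting it to its own region. Van Dessel & Glineur (2025, Equation (1)) state the same exchange of minima more generally. Our contribution is to apply this principle to (1), keeping track of all minimizers, and to reduce the outcome to a single comparison of $t$, $H_1$ and $H_2$.

## 4. POPULATION MINIMIZER OF THE RPLR

### 4.1. Fisher Consistency

Under the weights $(1-\pi,\pi)$, the Bayes rule predicts the sign of $P(\boldsymbol x)-\pi$. The first theorem says that truncation at any level preserves this rule.

**Theorem 1.** *Let $t>0$. If $P(\boldsymbol x)\neq\pi$, then every minimizer of (1) is nonzero and has the sign of $P(\boldsymbol x)-\pi$.*

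As usual for Fisher consistency, no sign is prescribed when $P(\boldsymbol x)=\pi$. Both labels are then optimal, and the last case of (2) shows that both signs can occur.

### 4.2. Probability Estimation

To recover $P(\boldsymbol x)$ we need the value of the minimizer. The next theorem gives the complete set of minimizers.

**Theorem 2.** *Let $t>0$ and $0<P(\boldsymbol x)<1$, and put $M=\max\{t,H_1,H_2\}$. The minimizers of (1) over $[-\infty,\infty]$ are exactly those points in the following list whose condition holds:*

$$
\log\tau\ \text{ if } t=M,\qquad -\infty\ \text{ if } H_1=M,\qquad +\infty\ \text{ if } H_2=M.
$$

Each line of (2) is a special case. Theorem 2 also settles the case $t=\max\{H_1,H_2\}$, which (2) omits; there a finite and an infinite minimizer coexist. Whenever $f_\pi^*$ is finite it equals $\log\tau$, and solving for the class probability gives

$$
P(\boldsymbol x)=\frac{\pi e^{f_\pi^*}}{1-\pi+\pi e^{f_\pi^*}}.
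$$

## 5. DISCUSSION

We have derived the population minimizer of the RPLR without locating the points at which the loss is truncated. The location $s$ does not appear in the proof. As a result, there is no partition of the line, no need to check that a stationary point lies in its region, and no special treatment of $s=0$. The only calculus is the classical minimization of the untruncated logistic risk, and Fisher consistency follows from the identity $H_2=\tau H_1$.

Like the original theorems, ours concern minimization over all measurable functions. They make no claim about a restricted model class or a penalized fit to a finite sample.

## APPENDIX

*Proof of Theorem 2.* Divide (1) by $\pi(1-P(\boldsymbol x))$. The result is

$$
\tau g(u)+g(-u)=\min\big\{\,\tau l(u)+l(-u),\ \ \tau t+g(-u),\ \ \tau g(u)+t\,\big\}. \tag{3}
$$

Indeed, each entry on the right is at least the left side, because $g\le l$ and $g\le t$. The second entry equals the left side if $g(u)=t$, the third does if $g(-u)=t$, and otherwise the first does.

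The first entry is infinite at $\pm\infty$ and has derivative $(e^u-\tau)/(1+e^u)$, so its only minimizer is $\log\tau$. Since $g\ge0$ vanishes only at $+\infty$, the only minimizers of the second and third entries are $-\infty$ and $+\infty$, respectively. Substituting these points, the three minimum values are

$$
H_2=\frac{tH_2}{t},\qquad \tau t=\frac{tH_2}{H_1},\qquad t=\frac{tH_2}{H_2}. \tag{4}
$$

A point minimizes (3) if and only if it minimizes an entry whose minimum value is the smallest of the three. These are the entries whose denominator in (4) equals $M$. ∎

*Proof of Theorem 1.* The cases $P(\boldsymbol x)\in\{0,1\}$ were settled in Section 2. If $\pi<P(\boldsymbol x)<1$, then $\tau>1$ and $H_2=\tau H_1>H_1$. Theorem 2 leaves only $\log\tau$ and $+\infty$, both positive. If $0<P(\boldsymbol x)<\pi$, then $\tau<1$ and $H_2<H_1$, which leaves only $\log\tau$ and $-\infty$, both negative. ∎
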